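\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Asymptotically Minimax Age of Information for Power-Saving Devices under Traffic of Bounded Burstiness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver that uses Discontinuous Reception (DRX) has a larger Age of Information (AoI) than one that is always on. Lin, Lin and Wei tuned the DRX timers to make this excess small for Poisson updates. We ask how small any causal sleep policy can keep it on every arrival sequence with rate at most $\lambda$ and always-on average age at most $\kappa/\lambda$. Poisson traffic has $\kappa=1$. Let $T$ be the minimum sleep time, and fix $\kappa>1/2$ and a sleep ratio $\gamma\in(0,1)$. For sequences that do not depend on the policy's random choices, the minimax expected excess is $\frac T2\bigl(f(\gamma,\kappa)+O(\lambda T)\bigr)$ as $\lambda T\to0$, where $f$ is explicit and $0<f<\gamma$. Truncated Pareto traffic gives the lower bound, and a randomized policy attains it. In the same limit, fixed DRX timers cannot guarantee an excess below $T$, and every deterministic policy loses a factor of at least two. For $\kappa=1$, the awake time of periodic sleep can be divided by up to $1+\sqrt2$ at the same guarantee, and this constant is sharp.
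\end{abstract}

\section{Introduction}
A User Equipment (UE) that follows a machine or a vehicle needs fresh status updates, but it cannot afford to listen all the time. Discontinuous Reception (DRX) lets it switch its radio off for periods governed by a few timers. Updates that reach the base station (gNB) during such a period must wait. The resulting loss of freshness is measured by the Age of Information (AoI)~\cite{Kaul}.

Lin, Lin and Wei~\cite{Lin} began the study of AoI under DRX. They assume Poisson updates of rate $\lambda$ and a minimum sleep time $T$. They propose a two-phase rule for setting the timers at a given sleep ratio $\gamma$, and compare its time-average AoI (TAoI) with the age $1/\lambda$ of a UE that never sleeps. Their extended paper~\cite{LinJ} derives the TAoI in closed form and optimizes the timers for it, again for Poisson updates. It is noted in~\cite{Lin} that the reasoning behind the rule depends on this traffic model. Real sources can be periodic, bursty or nonstationary. We therefore retain only two numbers from the model, the rate and the always-on age, and ask how close to the always-on age a UE can be guaranteed to stay.

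Optimal sleep periods have been studied for a delay cost in~\cite{Azad}, and age--energy trade-offs for sleeping sensors and servers in~\cite{Cao,Gong,Xu}. Threshold rules are a familiar tool for AoI~\cite{Sun,Gong}. All of these works use a stochastic model. Adversarial channels, without a sleeping receiver, are considered in~\cite{Banerjee}. We know of no earlier worst-case trade-off between AoI and sleep ratio.

Our analysis borrows from two other fields. We observe that the gain of a threshold rule over periodic sleep has the form of a seller's revenue at a posted price. Pricing with known mean and variance was solved in~\cite{Kos,Carrasco}, and random prices and truncated Pareto laws of index one come from that literature. Here a sleep constraint must hold on every individual sequence, which calls for other Pareto indices and an adaptive policy. For the adaptation we use the response-based form~\cite{BS} of Blackwell approachability~\cite{Blackwell}.

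We prove the following for fixed $\gamma\in(0,1)$ and burstiness bound $\kappa>1/2$, in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item For every $\lambda T$, each causal policy with sleep ratio $\gamma$ has worst-case excess age at least $\frac T2f(\gamma-\lambda T/4,\kappa)$, with $f$ defined in~\eqref{eq:f}.
\item A randomized policy matches this bound up to $O(\lambda T^2)$ as $\lambda T\to0$. It does not need to know $\kappa$.
\item As $\lambda T\to0$, the worst-case excess is at least $T$ for fixed timers, including those of~\cite{Lin,LinJ}. It is at least twice the optimum, to first order, for every deterministic policy.
\item In the same limit, we find the largest factor by which the awake time of periodic sleep can be reduced at an equal guarantee. It is $1+\sqrt2$ for $\kappa=1$.
\end{enumerate}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:policy} gives the policy. Section~\ref{sec:perf} makes the comparisons, and Section~\ref{sec:end} concludes.

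\section{System model}\label{sec:model}
\subsection{Status update system with arbitrary arrivals}
Updates are generated at the gNB at times $0=t_0<t_1<\cdots$, with $t_n\to\infty$ and gaps $X_n=t_n-t_{n-1}$. Let $N(t)$ count the arrivals in $(0,t]$. A UE that is always on has age $A(t)=t-t_{N(t)}$. The class $\cT(\lambda,\kappa)$ consists of all sequences with
\begin{equation}\label{eq:class}
\limsup_{t\to\infty}\frac{N(t)}t\le\lambda,\qquad
\limsup_{t\to\infty}\frac1t\int_0^tA(s)\dd s\le\frac\kappa\lambda .
\end{equation}
We call $\kappa$ the \emph{burstiness} and assume $\kappa>1/2$. Periodic traffic has burstiness $1/2$, the least possible value. Almost every Poisson sequence of rate $\lambda$ lies in $\cT(\lambda,1)$.

As in~\cite{Lin}, transmission is instantaneous and error-free, so the UE has the newest update whenever it is awake. Let $D_n$ be the time from $t_n$ to the first awake instant at or after $t_n$. We index discarded updates as well. The age $\Delta(t)$ at the UE exceeds $A(t)$ by the gaps of the pending updates:
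\begin{equation}\label{eq:excess}
\Delta(t)-A(t)=\sum_{n\ge1}X_n\ind\{t_n\le t<t_n+D_n\}.
\end{equation}
Thus update $n$ adds the area $X_nD_n$, as in the usual decomposition of the age curve~\cite{Kaul}.

\subsection{Sleep policies}
The UE is awake at time $0$. A \emph{sleep} is an open interval of finite length at least $T$, the quantity $T_s^{\min}$ of~\cite{Lin}. Sleeps are disjoint. Two may share an endpoint, at which the UE is awake; this corresponds to a zero on-duration, which~\cite{Lin,LinJ} allow.

A \emph{policy} decides measurably when to start a sleep and fixes its length at that moment. It may use all arrivals so far, since the gNB knows them, and a random seed. The arrival sequence may depend on the policy but not on the seed. The \emph{fixed timers} $(T_o,T_i,T_s)$ of~\cite{Lin}, with $T_s\ge T$, are one such policy. After each reception, including time $0$, the UE listens for $T_i$. It then alternates between sleeping for $T_s$ and listening for $T_o$ until the next reception.

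Let $S(t)$ be the time slept in $[0,t]$. On a given sequence, the \emph{sleep ratio} and the \emph{excess age} of a policy are
\[
\liminf_{t\to\infty}\frac{\E S(t)}t
\quad\text{and}\quad
\limsup_{t\to\infty}\frac1t\,\E\!\int_0^t(\Delta-A)\dd s ,
\]
with expectations over the seed. A policy is \emph{feasible} if its sleep ratio is at least $\gamma\in(0,1)$ on every sequence in $\cT(\lambda,\kappa)$. Its \emph{worst-case excess} is the supremum of its excess age over that class. We want the infimum $V$ of the worst-case excess over feasible policies.

The natural baseline is \emph{periodic sleep}, in which the UE sleeps for $T$ in each period $T/\gamma$, with a uniformly random phase. Then $\E D_n=\gamma T/2$ after the first period, so $V\le\gamma T/2$.

Conversely, a sleep of length $s$ contributes at least $s^2/2\ge Ts/2$ to $\int\Delta$. Traffic of period $1/\lambda$ therefore gives $V\ge\gamma T/2-1/(2\lambda)$. So the baseline is optimal to first order as $\lambda T\to\infty$. Our interest is in the opposite regime, where the UE can wake many times between updates.

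\section{Sleep ratio and worst-case average age}\label{sec:lower}
\subsection{Overview of the calculation}
The following informal picture guides the proofs. Suppose that the UE takes sleeps of length $T$ until $A(t)$ reaches a threshold $\theta$, and then listens. In a gap $X$ much longer than $T$, it sleeps for about $\min(X,\theta)$ and adds an area of about $\frac T2X\ind\{X<\theta\}$. Periodic sleep pays $T/2$ per unit of time slept. The mean gain, in units of $T/2$, is therefore
\begin{equation}\label{eq:revenue}
\E\min(X,\theta)-\E[X\ind\{X<\theta\}]=\theta\Pr(X\ge\theta).
\end{equation}
This is the revenue from offering the price $\theta$ to a buyer with value $X$. The hardest traffic makes sleeping equally costly at all ages in a long range. Its hazard rate at age $x$ in that range is $c/x$.

\subsection{The trade-off function}
Let $\cD=\{(b,c):b>0,\ 0\le c<1+b\}$, a convex set. For $(b,c)\in\cD$ and $0<u\le1$, define
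\begin{align}
w(u)&=\min\{u,\ b+(1-c)u\}>0,\nonumber\\
Q(u)&=u\exp\int_0^u\Bigl(\frac1{w(y)}-\frac1y\Bigr)\dd y,\label{eq:Q}\\
K(b,c)&=\int_0^1Q(u)\dd u.\nonumber
\end{align}
Note that $Q'/Q=1/w$, and that $Q(u)=u$ whenever $cu\le b$. For $\gamma\le1$ and $\kappa\ge1/2$, put
\begin{equation}\label{eq:f}
f(\gamma,\kappa)=\sup\{c\gamma-b:(b,c)\in\cD,\ K(b,c)\le\kappa\}.
\end{equation}
If $c\le b$, then $K=1/2$. If $c>b$, write $x_0=b/c$ and $x_1=Q(1)$. Integration gives
\begin{equation}\label{eq:closed}
\begin{aligned}
x_1&=x_0\Bigl(\frac{1+b-c}{x_0}\Bigr)^{1/(1-c)},\\
K&=\frac{x_0^2}2+x_0^c\,\frac{x_1^{2-c}-x_0^{2-c}}{2-c},
\end{aligned}
\end{equation}
where the cases $c=1$ and $c=2$ are read as limits.

\begin{lemma}\label{lem:concave}
We have $0\le f(\gamma,\kappa)\le\max(\gamma,0)$, and $f>0$ when $\gamma>0$ and $\kappa>1/2$. The function $f$ is nondecreasing and convex in $\gamma$. It is nondecreasing and concave in $\ln\kappa$, and hence continuous in $\kappa>1/2$.
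\end{lemma}
\begin{proof}
Taking $c=0$ and $b\to0$ gives $f\ge0$. The upper bound follows from $c<1+b$. If $b=c\gamma/2$ and $c\to0$, then $K\to1/2$ while $c\gamma-b>0$, which proves positivity. In $\gamma$, the function $f$ is a supremum of nondecreasing affine functions. Monotonicity in $\kappa$ is clear.

For each $y$, the quantity $w(y)$ is positive and concave in $(b,c)$, so $1/w(y)$ is convex. By~\eqref{eq:Q}, $\ln Q(u)$ is convex in $(b,c)$. By H\"older's inequality, so is $\ln K$. Hence~\eqref{eq:f} maximizes a linear function under the convex constraint $\ln K\le\ln\kappa$, and its value is concave in $\ln\kappa$.
\end{proof}

\subsection{Truncated Pareto traffic}
\begin{lemma}\label{lem:pareto}
Let $(b,c)\in\cD$ with $c>b$. Let $X$ take values in $[x_0,x_1]$, with $\Pr(X>x)=(x_0/x)^c$ for $x_0\le x<x_1$. Then $\E X=1$ and $\E X^2=2K(b,c)$. For every measurable $h\ge0$,
\begin{equation}\label{eq:flat}
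\E[Xh(X)]\ge c\,\E\int_{x_0}^Xh(x)\dd x .
\end{equation}
Inequality~\eqref{eq:flat} remains true if $X$ and $x_0$ are multiplied by the same positive constant.
\end{lemma}
\begin{proof}
The inverse $\Phi$ of $Q$ satisfies $x\Phi'(x)=w(\Phi(x))$, with $\Phi'=1$ up to $x_0$. Differentiating for $x>x_0$ gives $x\Phi''=-c\Phi'$. So $\Phi'(x)=\Pr(X>x)$ on $(0,x_1)$. It follows that $\E X=\Phi(x_1)=1$ and $\E X^2/2=\int x\Phi'(x)\dd x=\int_0^1Q$.

On $(x_0,x_1)$, the variable $X$ has density $c\Pr(X>x)/x$, and this relation survives scaling. Dropping the atom at $x_1$ and applying Fubini's theorem gives~\eqref{eq:flat}.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $\lambda,T>0$, every feasible policy has worst-case excess at least $\frac T2f(\gamma-\lambda T/4,\kappa)$.
\end{theorem}
\begin{proof}
Fix $(b,c)\in\cD$ with $K(b,c)\le\kappa$. We may assume $c>b$, since otherwise $c(\gamma-\lambda T/4)-b\le0$. Let the gaps be independent copies of $X/\lambda$, with $X$ as in Lemma~\ref{lem:pareto}, and put $a=x_0/\lambda$. By the strong law, the sequence lies in $\cT(\lambda,\kappa)$ almost surely. In this proof, $\E$ averages over both the seed and the traffic.

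Let $r(s)$ be the smaller of $T$ and the remaining sleep time at $s$, with $r(s)=0$ when the UE is awake. Put $Z(t)=\sum_{t_n\le t}X_nr(t_n)$. Since $r(t_n)=\min(T,D_n)$, identity~\eqref{eq:excess} gives
\begin{equation}\label{eq:Z}
Z(t)\le\int_0^{t+T}(\Delta-A)\dd s,\qquad Z(t)\le Tt .
\end{equation}

Condition on the seed and on $t_1,\dots,t_{n-1}$. By causality, $r$ agrees on $(t_{n-1},t_n]$ with the function $\tilde r$ that would result if no further update arrived. Apply~\eqref{eq:flat} to $h(x)=\tilde r(t_{n-1}+x)\ind\{t_{n-1}+x\le t\}$, and sum over $n$. This yields
\begin{equation}\label{eq:comp}
\E Z(t)\ge c\,\E\int_0^tr(s)\ind\{A(s)>a\}\dd s .
\end{equation}

Next, every bounded interval $J$ satisfies
\begin{equation}\label{eq:J}
\int_Jr(s)\dd s\ge\frac T2\,(\text{time slept in }J)-\frac{T^2}8 .
\end{equation}
Indeed, on one sleep $r$ is nonincreasing and has mean at least $T/2$. So $r-T/2$ has a nonnegative integral over every initial part of a sleep. At most one sleep meets $J$ in a part that is not initial, and it contributes at least $-\int_0^{T/2}(T/2-y)\dd y=-T^2/8$.

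The set $\{s\le t:A(s)>a\}$ is a union of at most $N(t)+1$ intervals, and it omits at most $a(N(t)+1)$ units of time from $[0,t]$. By~\eqref{eq:comp} and~\eqref{eq:J},
\[
\E Z(t)\ge\frac{cT}2\Bigl(\E S(t)-\bigl(a+\tfrac T4\bigr)\bigl(\E N(t)+1\bigr)\Bigr).
\]
Feasibility and Fatou's lemma give $\liminf\E S(t)/t\ge\gamma$. Also $\E N(t)/t\to\lambda$ and $c\lambda a=b$. Hence
\[
\liminf_{t\to\infty}\frac{\E Z(t)}t\ge\frac T2\bigl(c(\gamma-\lambda T/4)-b\bigr).
\]
By~\eqref{eq:Z} and the reverse Fatou lemma, the average over the traffic of the excess age is at least this value. So is the worst-case excess. Now take the supremum over $(b,c)$.
\end{proof}

\section{Randomized service policy}\label{sec:policy}
We first handle a known distribution of gaps. We then remove the need to know it, and the assumption that there is one.

\subsection{Thresholds for a known gap distribution}
\begin{lemma}\label{lem:response}
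Let $G\subset[0,\infty)$ be finite with $0\in G$, and let $g\in(0,1]$. Let $Y$ take values in $G$ and have mean $\mu>0$. There is a random $\theta\in G$, independent of $Y$, such that
\[
\E\min(Y,\theta)\ge g\mu,\qquad
\E[Y\ind\{Y<\theta\}]\le\mu f\Bigl(g,\frac{\E Y^2}{2\mu^2}\Bigr).
\]
\end{lemma}
\begin{proof}
Scale so that $\mu=1$. Put $\Phi(x)=\E\min(Y,x)$ and $H(x)=\E[Y\ind\{Y<x\}]$. Minimize $\E H(\theta)$ over distributions on $G$ subject to $\E\Phi(\theta)\ge g$. This linear program is feasible, as $\theta=\max G$ shows. Let $z$ be its value. By duality there is $c\ge0$ such that, with $b_0=cg-z$,
\begin{equation}\label{eq:dual}
H(x)\ge c\Phi(x)-b_0\qquad\text{for all }x\in G.
\end{equation}
Taking $x=0$ gives $b_0\ge0$.

Let $m$ be the largest point in the support of $Y$. Rounding $x\in[0,m]$ up to $G$ leaves $H$ unchanged and does not decrease $\Phi$. So~\eqref{eq:dual} holds on all of $[0,m]$. Together with~\eqref{eq:revenue} and $H\ge0$, it gives
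\begin{equation}\label{eq:ode}
x\Pr(Y\ge x)\le\min\{\Phi(x),\ b_0+(1-c)\Phi(x)\}.
\end{equation}
At $x=m$ this shows $c<1+b_0$. Hence $(b,c)\in\cD$ for $b=b_0+\varepsilon$ and any $\varepsilon>0$. Let $w$ and $Q$ belong to this pair.

The map $\Phi$ is a piecewise linear bijection from $[0,m]$ to $[0,1]$, with slope $\Pr(Y\ge x)$. By~\eqref{eq:ode}, its inverse $\Psi$ satisfies $\Psi'/\Psi\ge1/w=Q'/Q$ except at finitely many points. Near $0$ we have $\Psi(u)\ge u=Q(u)$. Therefore $\Psi\ge Q$ throughout, and
\[
\frac{\E Y^2}2=\int_0^mx\Phi'(x)\dd x=\int_0^1\Psi\ge K(b,c).
\]
By~\eqref{eq:f}, $f(g,\E Y^2/2)\ge cg-b=z-\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\subsection{The policy}
The policy $\Pi(g)$ has one parameter $g\in(0,1]$. To describe and analyze it, we measure time in units of $T$.

\emph{Sleep rule.} Draw $U$ uniformly from $[0,1)$. The UE is awake until $U$ and at every slot boundary $\tau\in\{U,U+1,\dots\}$. At time $t_{n-1}$, the gNB draws a threshold $\theta_n$. At a boundary $\tau\in[t_{n-1},t_n)$, it tells the UE to sleep during $(\tau,\tau+1)$ if
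\begin{equation}\label{eq:rule}
\tau+1-t_{n-1}\le\theta_n .
\end{equation}
Otherwise the UE listens for the whole slot.

\emph{Choice of thresholds.} Let $k_n=\lceil n^{1/6}\rceil$ and $G_n=\{j/k_n:j=0,\dots,k_n^2\}$. Define
\[
v(\theta,y)=\bigl(y\ind\{y<\theta\},\ \min(y,\theta),\ y,\ y^2\bigr)\in\mathbb R^4,
\]
and extend $v$ to distributions in either argument by averaging. The gNB keeps a vector $B_n\in\mathbb R^4$, with $B_0=0$. For gap $n$ it runs the following steps, which are the scheme of~\cite{BS} applied to $v$.
\begin{enumerate}
\item Find a saddle point $(p_n,q_n)$ of the matrix game $\langle B_{n-1},v(p,q)\rangle$ over distributions on $G_n$, where $p$ minimizes and $q$ maximizes.
\item Draw $\theta_n$ from $p_n$, independently of $U$ and of earlier draws.
\item Let $p_n^*$ be the threshold distribution given by Lemma~\ref{lem:response} for $Y\sim q_n$. If $q_n$ has mean $0$, take any distribution.
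\item At $t_n$, let $Y_n$ be the largest point of $G_n$ not exceeding $X_n$. Set $B_n=B_{n-1}+v(p_n,Y_n)-v(p_n^*,q_n)$.
\end{enumerate}
Each update requires two linear programs. Neither $\lambda$ nor $\kappa$ is used.

\begin{theorem}\label{thm:upper}
For all $\lambda,T>0$ and $\kappa>1/2$, and on every sequence in $\cT(\lambda,\kappa)$, the policy $\Pi(g)$ has sleep ratio at least $g-\lambda T$ and excess age at most $\frac T2\bigl(f(g,\kappa)+\frac4{27}\lambda T\bigr)$.
\end{theorem}
\begin{proof}
Keep $T=1$ and fix the sequence. Then $p_n$, $q_n$, $p_n^*$ and $B_n$ are deterministic.

\emph{Step 1: the cost of one gap.} The boundaries in $[t_{n-1},t_n)$ that violate~\eqref{eq:rule} lie in an interval of length at most $(X_n-\theta_n)^++1$. Their expected number, given $\theta_n$, is at most that length. Hence
\begin{equation}\label{eq:sleepn}
\E S(t_n)\ge\sum_{i\le n}\E\min(X_i,\theta_i)-n-1 .
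\end{equation}

The time $R_n$ from $t_n$ to the next boundary is uniform on $[0,1)$ and independent of $\theta_n$. If $D_n>0$, then $D_n=R_n$ and a sleep began at $\tau=t_n+R_n-1$. If $\tau\ge t_{n-1}$, then~\eqref{eq:rule} gives $X_n<\theta_n$. If $\tau<t_{n-1}$, then $R_n<1-X_n$. Since $x(1-x)^2\le4/27$ on $[0,1]$, we get
\begin{equation}\label{eq:arean}
\E[X_nD_n]\le\tfrac12\bigl(X_n\Pr(X_n<\theta_n)+\tfrac4{27}\bigr).
\end{equation}

\emph{Step 2: rounding.} Put $M_n=\sum_{i\le n}X_i^2=2\int_0^{t_n}A$. By~\eqref{eq:class},
\begin{equation}\label{eq:moments}
n\le(\lambda+o(1))t_n,\qquad M_n\le(2\kappa/\lambda+o(1))t_n .
\end{equation}
Also $t_n^2\le nM_n$ by Cauchy--Schwarz. So $t_n=\Theta(n)$ and $M_n=O(n)$. In particular $X_n=O(\sqrt n)$ and $t_{n+1}/t_n\to1$.

We have $0\le X_i-Y_i\le(1+X_i^2)/k_i$ and $k_i\to\infty$. It follows that $\sum_{i\le n}(X_i-Y_i)=o(n)$. For $\theta\in G_i$, the conditions $X_i<\theta$ and $Y_i<\theta$ are equivalent.

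\emph{Step 3: the vector $B_n$ stays small.} As in~\cite{BS}, the saddle-point property gives
\[
\langle B_{n-1},v(p_n,Y_n)\rangle\le\langle B_{n-1},v(p_n^*,q_n)\rangle .
\]
Since $\|v\|\le2k_n^2$ on $G_n\times G_n$, we obtain $\|B_n\|^2\le\|B_{n-1}\|^2+16k_n^4$. Thus $\|B_n\|=O(n^{5/6})=o(n)$.

Let $\mu_i$ and $s_i$ be the first two moments of $q_i$, and let $\kappa_i=s_i/(2\mu_i^2)$. The sums below run over $i\le n$. In sums involving $\kappa_i$ we omit the indices with $\mu_i=0$, for which $v(p_i^*,q_i)=0$. The four coordinates of $B_n=o(n)$, combined with Step~2 and Lemma~\ref{lem:response}, give
\begin{gather}
\sum\mu_i=t_n+o(n),\qquad\sum s_i\le M_n+o(n),\label{eq:track}\\
\sum\E\min(X_i,\theta_i)\ge g\,t_n-o(n),\label{eq:tracksleep}\\
\sum X_i\Pr(X_i<\theta_i)\le\sum\mu_if(g,\kappa_i)+o(n).\label{eq:trackage}
\end{gather}

\emph{Step 4: averaging.} Let $\alpha_i=\mu_i/\sum_j\mu_j$. Write $\ln\kappa_i=\ln\frac{s_i}{2\mu_i}+\ln\frac1{\mu_i}$ and apply Jensen's inequality to each term. By~\eqref{eq:moments} and~\eqref{eq:track},
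\[
\sum\alpha_i\ln\kappa_i\le\ln\frac{\sum s_i}{2\sum\mu_i}+\ln\frac n{\sum\mu_i}\le\ln\kappa+o(1).
\]
Lemma~\ref{lem:concave} now gives $\sum\alpha_if(g,\kappa_i)\le f(g,\kappa)+o(1)$. So the right side of~\eqref{eq:trackage} is at most $(f(g,\kappa)+o(1))t_n$.

Substituting in~\eqref{eq:arean} and using~\eqref{eq:excess} proves the age bound along the times $t_n$. Substituting~\eqref{eq:tracksleep} in~\eqref{eq:sleepn} proves the sleep bound along those times. Both $S(t)$ and $\int_0^t(\Delta-A)$ are nondecreasing, and $t_{n+1}/t_n\to1$, so the bounds hold as $t\to\infty$.
\end{proof}

\begin{corollary}\label{cor:main}
If $\gamma+\lambda T\le1$, then
\[
f\bigl(\gamma-\tfrac14\lambda T,\kappa\bigr)\le\frac{2V}T\le f(\gamma+\lambda T,\kappa)+\tfrac4{27}\lambda T .
\]
For fixed $\gamma\in(0,1)$ and $\kappa>1/2$, as $\lambda T\to0$,
\[
V=\frac T2\bigl(f(\gamma,\kappa)+O(\lambda T)\bigr).
\]
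\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper} with $g=\gamma+\lambda T$. The convex function $f(\cdot,\kappa)$ is Lipschitz near $\gamma$.
\end{proof}

\section{AoI performance analysis}\label{sec:perf}
\subsection{Fixed timers and deterministic policies}
\begin{theorem}\label{thm:det}
Fix $\gamma\in(0,1)$ and $\kappa>1/2$.
\begin{enumerate}
\item[(a)] If $\lambda T$ is small enough, every feasible setting of fixed timers has worst-case excess at least $T$.
\item[(b)] As $\lambda T\to0$, every feasible deterministic policy has worst-case excess at least $(f(\gamma,\kappa)-o(1))T$, uniformly over policies.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose the time unit so that $\lambda=1$.

(a) Let $C=T_o+T_s$, which may be infinite. We have $T_i\le1$, since otherwise the UE never sleeps on traffic of period $1$.

Suppose first that $C\le2\kappa-1$. Then some integer $j\ge0$ puts $x=T_i+T_s+jC$ in $[1,2\kappa]$. For small $\varepsilon>0$, the sequence $t_n=T_i+\varepsilon+(n-1)x$ lies in $\cT(1,\kappa)$. By induction, each update arrives $\varepsilon$ after a sleep begins. The excess age is $T_s-\varepsilon$. Let $\varepsilon\to0$.

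Suppose next that $C>2\kappa-1$. Each sleep is either the first after a reception or begins $C$ after the previous one. So at most $N(t)+1+t/C$ sleeps begin by time $t$. Feasibility forces
\[
T_s\ge T':=\gamma(2\kappa-1)/(2\kappa).
\]
Theorem~\ref{thm:lower} therefore applies with minimum sleep time $T'\le\gamma$. It gives worst-case excess at least $\frac{T'}2f(3\gamma/4,\kappa)$. This positive constant exceeds $T$ when $T$ is small.

(b) Fix $\varepsilon\in(0,1)$ and $(b,c)\in\cD$ with $c\gamma>b$ and $K(b,c)<\kappa$. Let $\tilde X_n$ be independent copies of $(1+T)X$, with $X$ from Lemma~\ref{lem:pareto}, and put $a=(1+T)x_0$. Take $T$ so small that $T<a<\gamma$ and $(1+T)^2K(b,c)\le\kappa$.

We build the sequence inductively. Let $I_n$ be the set of $x>0$ such that the UE would be asleep at $t_{n-1}+x$ if nothing arrived after $t_{n-1}$. If $\tilde X_n\notin I_n$, set $X_n=\tilde X_n$. Otherwise, let that sleep end at $t_{n-1}+y$, and set $X_n=\min\{\tilde X_n,\ y-(1-\varepsilon)T\}$. In this case the update falls in the same sleep, and $D_n\ge(1-\varepsilon)T$.

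In both cases $\tilde X_n-T<X_n\le\tilde X_n$. So almost surely $t_n\ge n-o(n)$, and the sequence lies in $\cT(1,\kappa)$. Since $\tilde X_n\ge a$,
\begin{equation}\label{eq:moved}
X_n\min(D_n,T)\ge(1-\varepsilon)T\bigl(1-\tfrac Ta\bigr)\tilde X_n\ind\{\tilde X_n\in I_n\}.
\end{equation}

The time slept in gap $n$ is at most $a+|I_n\cap(a,\tilde X_n)|$. Apply~\eqref{eq:flat} conditionally on the past, with $h$ the indicator of $I_n$. The strong law for bounded martingale differences and feasibility give, almost surely,
\begin{align*}
\sum_{i\le n}\tilde X_i\ind\{\tilde X_i\in I_i\}&\ge c\,(S(t_n)-na)-o(n)\\
&\ge c(\gamma-a)t_n-o(n).
\end{align*}
By~\eqref{eq:excess} and~\eqref{eq:moved}, the excess age divided by $T$ is at least $(1-\varepsilon)(1-T/a)\,c(\gamma-a)$. This does not depend on the policy, and it tends to $(1-\varepsilon)(c\gamma-b)$ as $T\to0$. Let $\varepsilon\to0$ and take the supremum over $(b,c)$. The strict constraint $K<\kappa$ loses nothing, because $f$ is continuous in $\kappa$.
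\end{proof}

For small $\lambda T$, the two-phase policy of~\cite{Lin} uses $T_i=0$, $T_s=T$ and
\[
T_o=\frac1\lambda\ln\frac{\gamma}{\gamma-(1-\gamma)\lambda Te^{\lambda T}},
\]
so $C=(1+o(1))T/\gamma$. The first case of part (a) applies directly. Periodic traffic can thus push its excess arbitrarily close to $T$, however small the fixed value of $\gamma$.

We can also compare with its performance on Poisson traffic. Let $h$ be the $C$-periodic function equal to $(T-x)^+$ on $(0,C]$. If $X_n>D_{n-1}$, then $D_n=h(X_n-D_{n-1})$. Otherwise $X_nD_n\le T^2$. The mean of $h$ is $T^2/(2C)$, and $\lambda xe^{-\lambda x}$ has total variation less than $1$. Integration by parts gives
\[
\E[X_nD_n\mid t_1,\dots,t_{n-1}]=\frac{T^2}{2C\lambda}+O(TC).
\]
The excess is therefore $(\gamma+o(1))T/2$, the same as for periodic sleep. We show next that $f<\gamma$. So for small $\lambda T$, the policy $\Pi(\gamma+\lambda T)$ has less excess on \emph{every} sequence in $\cT(\lambda,1)$ than the two-phase policy has on Poisson traffic.

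\subsection{The gain over periodic sleep}
For $0<b\le1$, formula~\eqref{eq:closed} gives $K(b,1)=b^2(e^{1/b-1}-\frac12)$, which decreases strictly from $\infty$ to $1/2$. Let $\beta$ solve $K(\beta,1)=\kappa$. Then $\beta\sim1/\ln\kappa$ as $\kappa\to\infty$. The case $c=1$ is the one that arises in the pricing problem of~\cite{Kos,Carrasco}.

\begin{proposition}\label{prop:shape}
Let $\gamma\in(0,1)$, $\kappa>1/2$ and $c^*=1+\sqrt{2\kappa/(2\kappa-1)}$. Then
\begin{gather}
\min(\gamma,1-\gamma)\,\beta\le\gamma-f(\gamma,\kappa)\le\beta,\label{eq:gain}\\
\frac{1-f(\gamma,\kappa)}{1-\gamma}\le c^*,\qquad\lim_{\gamma\to1}\frac{1-f(\gamma,\kappa)}{1-\gamma}=c^*.\label{eq:factor}
\end{gather}
\end{proposition}
\begin{proof}
Write $\ell(u)=b+(1-c)u$, which is positive on $[0,1]$. By~\eqref{eq:Q}, raising $\ell$ pointwise cannot increase $K$.

The pair $(\beta,1)$ gives $f\ge\gamma-\beta$. Conversely, let $K(b,c)\le\kappa$ and $m=\min(\gamma,1-\gamma)$. Since $\ell$ is positive and affine, $\ell\le\ell(\gamma)/m$ on $[0,1]$. Hence $K(\ell(\gamma)/m,1)\le\kappa$, and so $\ell(\gamma)\ge m\beta$. As $c\gamma-b=\gamma-\ell(\gamma)$, this proves~\eqref{eq:gain}.

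Now put $d=1+b-c>0$. Then $\ell(u)=d+(c-1)(1-u)$, and
\[
1-(c\gamma-b)=d+c(1-\gamma).
\]
For fixed $c>2$ and $d\downarrow0$, formula~\eqref{eq:closed} shows that $K$ increases to $(c-1)^2/(2c(c-2))$. This limit decreases strictly in $c$ and equals $\kappa$ at $c^*$. Taking $c=c^*$ and $d\to0$ gives $1-f\le c^*(1-\gamma)$.

For $c'\in(2,c^*)$, there is $\delta>0$ such that $K>\kappa$ when $c=c'$ and $d=\delta$. By monotonicity in $\ell$, we have $K>\kappa$ whenever $c\le c'$ and $d\le\delta$. Hence $1-f\ge\min\{\delta,\ c'(1-\gamma)\}$. Let $\gamma\to1$ and then $c'\to c^*$.
\end{proof}

In the limit $\lambda T\to0$, bound~\eqref{eq:gain} says that periodic sleep can be beaten at every finite burstiness. The best gain is of order $T/\ln\kappa$ for large $\kappa$.

To guarantee an excess of $fT/2$, periodic sleep must be awake for a fraction $1-f$ of the time. The optimal policy needs only $1-\gamma$. By~\eqref{eq:factor}, the supremum of this saving over $\gamma$ is exactly $c^*$, which is $1+\sqrt2$ for $\kappa=1$. Table~\ref{tab:values} shows rounded numerical values from~\eqref{eq:f} and~\eqref{eq:closed}. No proof depends on them.

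\begin{table}[t]
\centering
\caption{Worst-case excess in units of $T/2$, for $\kappa=1$ and $\lambda T\to0$}
\label{tab:values}
\begin{tabular}{lcccc}
\toprule
Sleep ratio $\gamma$ & 0.3 & 0.5 & 0.7 & 0.9\\
\midrule
Fixed timers (lower bound) & 2 & 2 & 2 & 2\\
Deterministic (lower bound) & 0.18 & 0.45 & 0.89 & 1.56\\
Periodic sleep, random phase & 0.30 & 0.50 & 0.70 & 0.90\\
Optimum $f(\gamma,1)$ & 0.09 & 0.23 & 0.45 & 0.78\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
We determined, to first order in $\lambda T$, how close to the always-on age a sleeping receiver can be kept when only the rate and the burstiness of the traffic are bounded. The minimax excess is $\frac T2f(\gamma,\kappa)$, and truncated Pareto traffic is the hardest case. Attaining it requires both randomness and adaptation to the arrivals, so no setting of the three DRX timers suffices.

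The bounds of Corollary~\ref{cor:main} do not meet at moderate values of $\lambda T$, such as the value $0.2$ simulated in~\cite{Lin}. The exact minimax excess there remains open, as does the exact value for deterministic policies.

\end{document}
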